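# What a Predictive Dimension Costs: The Exponent 4/3 in Learning Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the data needed to learn values in a partially observable system grows with the system's linear dimension. Predictive State Temporal Difference (PSTD) learning is consistent given suitable features, and its authors argue that feasibility is governed by the linear dimension $n$. We ask what any method can achieve when this dimension is *all* that it knows about the dynamics. The learner may reset the system and choose its actions adaptively. We fix $n$, the accuracy, and finite action and observation sets, and let the horizon $H$ grow. We construct POMDPs with at most $n$ actions and $O(n^2)$ observations on which every learner needs $H^{4n/3-9}$ steps to estimate the optimal value. We then prove that $H^{4n/3+3+o(1)}$ steps suffice to evaluate all policies in every time-invariant system of dimension $n$, with no conditioning assumption. The upper bound is statistical, and we do not claim an efficient algorithm.

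## 1 Introduction and Related Work

We study value estimation in an unknown, partially observable system that has a small predictive state representation (PSR) [2, 3]. Boots and Gordon [1] approach this problem by compressing features of history to a subspace that predicts features of the future. They conclude that the feasibility of finding the value function is controlled by the *linear dimension* of the system, which can be far smaller than its number of hidden states.

Their guarantee is asymptotic, and it presupposes features that reveal the state. A learner that knows only the dimension must find informative experiments for itself. Some directions of the state may be almost invisible to the experiments that it tries, and yet decide the value of the best policy.

Much later work excludes this difficulty by assumption. Zhan et al. [4], Liu et al. [5], and Chen et al. [6] give polynomial sample bounds in terms of a parameter that measures how well a given set of tests reveals the state. Without such a parameter, combination locks [7] force a cost exponential in the dimension. At fixed dimension, however, the number of episodes needed to open these locks does not grow with the horizon.

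The closest work that we know is by Dann et al. [8]. They compete with a finite class of reactive policies in an MDP of rank $d$, using a number of episodes that scales as $H^{4d}$. They also prove a lower bound of roughly $H^{d/2}$ at rank $\Theta(d)$, using a slowly advancing lock and a very large observation set. Their setting differs from ours, since we fix the observation set and allow policies that depend on all of history. To our knowledge, the exponent for PSRs has not been determined.

In the current paper, we show that each dimension costs a factor of $H^{4/3}$. First, we build a system in which three dimensions attenuate a signal by nearly $H^2$, unless the learner already knows a secret key (Section 3). Detecting the attenuated signal takes nearly $H^4$ times as much data. The construction borrows slow advancement from [8], and two-dimensional rotations from Jaeger's probability clock [9].

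Second, we show that this is the worst that can happen. We find a *single* randomized experiment that reveals the state of every $n$-dimensional system, with attenuation at most $H^{2n/3+o(1)}$ (Section 4). An exploration argument in the style of [4–6] then gives the matching upper bound (Section 5).

## 2 Value Estimation from Experiments

Let $A$ and $O$ be finite sets of actions and observations. For a string $w=a_1o_1\ldots a_to_t$, write $P(w)$ for the probability of its observations when we execute its actions. A system has linear dimension at most $n$ if

$$P(w)=m_\infty^{\mathsf T}M_wm_1,\qquad M_w=M_{a_to_t}\cdots M_{a_1o_1},$$

for real matrices of size $d\le n$. We always use a minimal representation. Then the *predictive states* $M_hm_1/P(h)$ are bounded and span $\mathbb R^d$, and no nonzero vector is annihilated by every $m_\infty^{\mathsf T}M_w$ [3].

The reward is a known function $r(a,o)\in[0,1]$. For a discount factor $\gamma=1-1/H$, the normalized value of a history-dependent policy is

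$$J^\pi=(1-\gamma)\,\mathbb E^\pi\sum_{t\ge1}\gamma^{t-1}r(a_t,o_t).$$

A learner may reset the system at any time and choose each action using all of its data. We count its total number of steps. It may use any features, but it receives no side information about the unknown system.

**Theorem 1.** *Fix $n$, $A$, $O$, and $\varepsilon\in(0,1/10]$, and let $H\to\infty$.*

*(a) Suppose $n\ge7$, $|A|\ge n$, and $|O|\ge16n^2+2$. For a suitable reward, a learner that estimates $\sup_\pi J^\pi$ within $\varepsilon$, with probability $3/4$ on every finite POMDP of linear dimension at most $n$, needs at least $H^{4n/3-9}$ steps for large $H$.*

*(b) For all $n,A,O$, some learner uses $H^{4n/3+3+o(1)}$ steps and, on every system of linear dimension at most $n$, estimates all values $J^\pi$ simultaneously within $\varepsilon$ with probability $3/4$.*

Below, $c$ and $C$ denote positive constants that may change from line to line. They never depend on $H$ or on the system.

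## 3 Hiding a Value Function

### 3.1 A Lock with Dials

Set

$$L=\lfloor (n-4)/3\rfloor,\quad Q=\lceil H^{1/(8n)}\rceil,\quad p=16n^2,\quad W=\Big\lfloor \frac{H}{80LQ}\Big\rfloor,\quad \lambda=\frac{\ln(40L)}{W}.$$

Let $\omega=e^{\mathrm i\pi/Q}$. The system depends on a *key* $\psi\in\{0,\ldots,Q-1\}^p$.

Its hidden state is a token in one of the cells $0,\ldots,2L$, or one of three special states, *void*, *win*, and *lose*. The token carries a *mark*, which is $\pm1$ in an even cell and a power of $\omega$ in an odd cell. It starts in cell $0$ with mark $1$.

Win and lose are absorbing and announce themselves, from the moment of entry, by their own observations. The reward is $1$ on observing win and $0$ otherwise. In the other states, the actions work as follows.

- **Turn** multiplies a mark in an odd cell by $\omega$ and emits the symbol $1$.
- **Check $i$**, for $1\le i\le 2L$, emits a uniformly random symbol $o\in\{1,\ldots,p\}$. A token outside cells $i-1$ and $i$ goes to void. Otherwise its mark $z$ is replaced by a random sign with mean $\operatorname{Re}z$. A token in cell $i-1$ then advances with probability $\lambda$. Finally, if the token is now in an odd cell, its mark is multiplied by $\omega^{\psi_o}$.
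- **Stop** leads to win with probability $1/2+z/4$ if the token is in cell $2L$ with mark $z$, and with probability $1/2$ otherwise. The remaining probability goes to lose.

Any extra actions act as turn.

Let $z_i$ be the expectation of the mark times the indicator of cell $i$. This is real for even $i$ and complex for odd $i$, giving $3L+1$ real coordinates. Add the probabilities of win, of lose, and of neither. The unnormalized versions of these coordinates update linearly and determine all observation probabilities. So, the linear dimension is at most $3L+4\le n$.

We will compare this system with a *null* system, in which stop always wins with probability $1/2$. The optimal value of the null system is $1/2$.

### 3.2 Acting with the Key

For $i=1,\ldots,2L$, perform check $i$ exactly $W$ times. After a check that emits $o$, turn $(-\psi_o\bmod 2Q)$ times, which restores the mark to $1$. At the end, stop.

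At most $4LWQ\le H/20$ steps precede the stop. The token fails to reach cell $2L$ with probability at most $2Le^{-\lambda W}=1/20$. The value is therefore at least $\frac{19}{20}\big(\frac12+\frac{19}{80}\big)>0.7$, and a successful learner must distinguish every keyed system from the null system.

### 3.3 Acting without the Key

Consider a check that follows another check in the same episode. Suppose that the earlier check emitted $o$ and that $k$ turns separate them. Call the later check *aligned* if $k+\psi_o\equiv0\pmod Q$. We count only checks made before stopping.

Put $b=\lceil2np\ln H\rceil$, and let $\mathcal B_\psi$ be the event that some $b$ consecutive checks are aligned. Run a learner for $K\le H^{4L-1}$ steps on the null system, and draw $\psi$ uniformly and independently. Any $b$ consecutive check symbols include all $p$ possibilities, except with probability $pe^{-b/p}$. When they do, at most one key aligns all of the succeeding checks. Hence

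$$\mathbb E_\psi\Pr\nolimits_{\rm null}[\mathcal B_\psi]\le K\big(pe^{-b/p}+Q^{-p}\big)=o(1).\tag{1}$$

Next, we bound $z_{2L}$ at a stop, conditional on a history in which $\mathcal B_\psi$ has not occurred. A *route* is a sequence of times $t_1<\cdots<t_{2L}$ at which the token can advance, without entering void before the stop. Each route has probability at most $\lambda^{2L}$, and these probabilities sum to at most $1$. Given a route, the expected final mark is the product of the factors $\cos(\pi(k+\psi_o)/Q)$ over the checks in the intervals $(t_{2j-1},t_{2j}]$.

An unaligned check contributes a factor of magnitude at most $e^{-1/Q^2}$. Put $D=b\lceil2LQ^2\ln H\rceil$. Routes with more than $D$ checks in one of these intervals then contribute at most $H^{-2L}$ in total.

We count the other routes backward. Given $t_{2j+1}$, or the stopping time when $j=L$, let $t^*$ be the time of the last check $2j-1$ before it. That check sends a token in cell $2j$ to void, so $t_{2j-1}\le t^*<t_{2j}$. This leaves at most $D$ choices for each of these two times. Therefore

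$$|z_{2L}|\le (D\lambda)^{2L}+H^{-2L}=:\alpha .\tag{2}$$

Since $D\lambda=O(Q^3\log^2H/H)$ and $Q^{6L}=O(H^{1/4})$, we have $\alpha\sqrt K=o(1)$.

Finally, consider a process that behaves as the keyed system until $\mathcal B_\psi$ occurs, and as the null system afterward. It differs from the null system only at stops, each of which contributes at most $\alpha^2$ to the relative entropy. By Pinsker's inequality, the two transcripts are within $\alpha\sqrt K$ in total variation. The process also agrees with the keyed system outside $\mathcal B_\psi$. So, the keyed and null transcripts are within

$$\Pr\nolimits_{\rm null}[\mathcal B_\psi]+2\alpha\sqrt K.$$

By (1), this is $o(1)$ for some key, whereas success requires a distance of at least $1/2$. Since $4L-1\ge4n/3-9$, we have proved Theorem 1(a). ∎

## 4 Universal Features of the Future

To match the lower bound, we must decide what to predict before we know the system. PSTD samples action sequences from a fixed distribution $\zeta$. We keep this idea, but allow the actions to respond to observations.

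### 4.1 Probes and Their Seminorms

A *probe* $\tau$ is a randomized policy with a stopping rule and bounded length. Write $\tau(w)$ for the probability that it chooses the actions of $w$ and then stops, when shown the observations of $w$. Put $N_{ao}=\gamma M_{ao}$. A probe acts on a seminorm $\nu$ by

$$(\tau\nu)(x)=\sum_w\tau(w)\,\nu(N_wx).$$

Running probes in succession composes these operations.

Let $\nu_0(x)=|m_\infty^{\mathsf T}x|$, and define

$$\|x\|=\sup_\tau\,(\tau\nu_0)(x).$$

This measures how visible the direction $x$ is to a probe designed with full knowledge of the system. It is at most $1$ on predictive states, and it is a norm by minimality. Every probe satisfies $\tau\|\cdot\|\le\|\cdot\|$.

**Theorem 2.** *Fix $n,A,O$ and $\delta>0$. For large $H$, there is a probe $\zeta$ of length $O(\sqrt H\log H)$ such that, for every system of linear dimension at most $n$ and every vector $x$,*

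$$\|x\|\le H^{2n/3+\delta}\,(\zeta\nu_0)(x).$$

We will compare norms by their singular values. By John's theorem [10], every norm on $\mathbb R^d$ is within a factor $\sqrt d$ of a Euclidean norm. Given a second norm $\mu$, simultaneous diagonalization therefore yields a basis $\mathbf e_1,\ldots,\mathbf e_d$ and numbers $\sigma_1\ge\cdots\ge\sigma_d>0$ with

$$\|x\|\asymp\max_i|x_i|,\qquad \mu(x)\asymp\max_i\sigma_i|x_i|.\tag{3}$$

The implied constants depend only on $n$. We write $K_j=\operatorname{span}\{\mathbf e_i:i>j\}$, and $\phi_j(x)$ for the distance from $x$ to $K_j$ in $\|\cdot\|$.

### 4.2 Two Facts About Leakage

The first fact says that a subspace with little immediate visibility must leak at a rate of at least about $1/H$. We prove it in Appendix A.

**Lemma 3.** *Let $K\ne\{0\}$ be a subspace on which $\nu_0\le\|\cdot\|/8$, and let $\phi$ be the distance to $K$. For every integer $1\le T\le H$, some unit vector $x\in K$ and some probe $\tau$ of length at most $T$ satisfy $(\tau\phi)(x)\ge cT/H$.*

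The probe in Lemma 3 depends on the system, and Section 3 shows that it can be hard to find. The second fact says that no such difficulty arises when one coordinate leaks into one other coordinate. We prove it in Appendix B.

**Lemma 4.** *Fix $A,O$ and $\delta>0$. For large $H$ and every integer $2\le T\le H$, there is a probe $\tau_T$ of length $O(T\log H)$ with the following property. Take any real matrices*

$$\begin{pmatrix}v_{ao}&c_{ao}\\0&u_{ao}\end{pmatrix},\qquad |u_{ao}|,|v_{ao}|\ge H^{-2},\qquad \sum_o|u_{ao}|,\ \sum_o|v_{ao}|\le1-\frac1T,$$

*and let $v_w,c_w,u_w$ be the entries of their product along $w$. Then*

$$\sum_w\tau_T(w)|c_w|\ \ge\ H^{-\delta}\sup_\tau\sum_w\tau(w)|c_w|.$$

### 4.3 Gaps Between Singular Values

We are now ready to prove Theorem 2. Take $\delta$ small, and write $X\lesssim Y$ for $X\le H^{O(\delta)}Y$ at large $H$. The constant in $O(\delta)$ depends only on $n$.

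Let $\tau_*$ be the uniform mixture of the following probes: one uniformly random action, and $\tau_T$ for each power of two $T\in[2,\sqrt H]$. With $I=\lceil n/\delta\rceil$, define

$$\mu=\sum_{i=0}^{I-1}H^{-\delta i}\,\tau_*^{\,i}\nu_0+H^{-\delta I}\|\cdot\|.\tag{4}$$

Shifting the sum gives $\tau_*\mu\le2H^\delta\mu$. Also, $\nu_0\le\mu\le2\|\cdot\|$.

Choose the basis (3) for this $\mu$. If $\nu_0\le\kappa\|\cdot\|$, then the definition of $\|\cdot\|$ forces $\kappa\ge1$. Hence $\sigma_1\asymp1$. Applying $\tau_*\mu\le2H^\delta\mu$ to a basis vector shows that every component $\tau$ of $\tau_*$ satisfies

$$\sum_w\tau(w)\,|(N_w)_{ik}|\le CH^\delta\log H\cdot\frac{\sigma_k}{\sigma_i}.\tag{5}$$

Define the *gaps* $t_j\ge0$ by $\sigma_j/\sigma_{j+1}=H^{t_j}$. We claim that

$$t_j\le1+O(\delta)\qquad(1\le j\le d-1),\tag{6}$$

$$t_j+\tfrac12\min\{1,t_{j-1},t_j,t_{j+1}\}\le1+O(\delta)\qquad(1<j<d-1).\tag{7}$$

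Both claims are trivial if $t_j\le\delta$. Otherwise $\sigma_{j+1}=o(1)$, so Lemma 3 applies to $K_j$. Taking $T=1$ and using (5) gives $1/H\lesssim H^{-t_j}$, which is (6).

For (7), let $s$ be the minimum that appears there. By (6), we may assume $s>8\delta$. Choose a power of two $T\in(H^{s/2}/2,H^{s/2}]$. We will show that, on this time scale, leakage from $K_j$ is described by a triangular $2\times2$ system.

**Splitting the matrices.** Group the coordinates as $\{i<j\}$, $\{j\}$, $\{j+1\}$, and $\{i>j+1\}$. For each pair $ao$, write

$$N=N^0+E+F+F'.$$

Here $N^0$ is the block lower triangular part, and $F$ contains only the entry $(j,j+1)$. The matrix $F'$ contains the other entries $(i,k)$ with $i\le j<k$, and $E$ contains the rest. If necessary, raise the magnitudes of $N^0_{jj}$ and $N^0_{j+1,j+1}$ to $2H^{-2}$, compensating in $E$.

For a family of matrices, put $[E]=\sup_{\|x\|\le1}\max_a\sum_o\|E_{ao}x\|$. By (5),

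$$[E]\le H^{2\delta}T^{-2},\qquad [F]\le H^{2\delta-t_j}\le H^{2\delta}T^{-2},\qquad [F']\le H^{2\delta-t_j}T^{-2}.$$

Since $[N]\le1$, it follows that $[N^0]\le1+3H^{2\delta}T^{-2}$.

**Expanding a product.** Set $v=N^0_{jj}$, $u=N^0_{j+1,j+1}$, and $c=F_{j,j+1}$, and define $c_w$ as in Lemma 4. Consider any probe of length at most $T'=O(T\log H)$. Pad stopped histories with an idle step, for which $N^0$ is the identity and the other parts vanish.

Expand $N_w$ by choosing one of the four parts at each position. Summed over the probe, each choice is bounded by the product of the corresponding bracket norms. Any product of $T'$ factors of size $1+O(H^{2\delta}T^{-2})$ is bounded, because $T\ge H^{4\delta}/2$.

For $x\in K_j$, terms using only $N^0$ and $E$ stay in $K_j$. Terms using one $F$ and otherwise only $N^0$ sum to $c_wx_{j+1}\mathbf e_j$ modulo $K_j$. Every other term contains an $F'$, or contains an $F$ and a further $E$ or $F$. So,

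$$\sum_w\tau(w)\,\phi_j\big(N_wx-c_wx_{j+1}\mathbf e_j\big)\le C\Big(T'[F']+T'^2[F]\big([E]+[F]\big)\Big)\|x\|\lesssim H^{-t_j}\|x\|.\tag{8}$$

**Applying the two lemmas.** The numbers $v_{ao}$ and $u_{ao}$ describe the action of $N^0$ on $K_{j-1}/K_j$ and $K_j/K_{j+1}$.Their absolute sums over $o$ are therefore at most $[N^0]\le1+1/T$. After multiplication by $1-2/T$, the triangular matrices satisfy the hypotheses of Lemma 4. This scaling never increases $|c_w|$, and it costs at most a factor of $16$ on strings of length at most $T$.

Lemma 3, Equation 8, and Lemma 4 now give

$$\frac TH\ \lesssim\ H^{-t_j}+\sum_w\tau_T(w)|c_w|\ \lesssim\ H^{-t_j}.$$

The last step uses (8) with $x=\mathbf e_{j+1}$, followed by (5). This proves (7).

**Summing the gaps.** Put $y_j=t_j-2/3$. If an interior $y_j$ exceeds a sufficiently large multiple of $\delta$, the minimum in (7) must be attained by a neighbor $j'$. In that case

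$$y_j\le-\tfrac12y_{j'}+O(\delta).$$

Each index is a neighbor of at most two others. The negative terms therefore cancel all positive interior terms, up to $O(\delta)$. By (6), each of the two end terms contributes at most $1/3+O(\delta)$. Hence

$$\sum_jt_j\le\frac{2(d-1)}3+\frac23+O(\delta)\le\frac{2n}{3}+O(\delta).$$

It follows that $\|\cdot\|\lesssim H^{2n/3}\mu$. The last term of (4) is at most $H^{-n}\|\cdot\|$, so we can absorb it into the left side. Let $\zeta$ choose $i<I$ uniformly and run $\tau_*$ exactly $i$ times. The remaining sum in (4) is at most $I\zeta\nu_0$. Rescaling $\delta$ proves Theorem 2. ∎

## 5 Value Estimation (Revisited)

We can now turn the universal probe into a learner. The error decomposition below follows the approach of [4–6], and the volume argument is adapted from Jiang et al. [11].

It is enough to learn, for every policy, the law of the first $H-1$ steps to $L_1$ error $\varepsilon$. Applying that result with $\lceil H\ln(2/\varepsilon)\rceil+1$ in place of $H$ gives all discounted values within $\varepsilon$. Put $\Lambda=H^{2n/3+\delta}$ and $\eta=c_0\varepsilon/(\Lambda H)$, where $c_0$ is a small constant.

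### 5.1 The Learning Algorithm

The *experiment* for a policy $\pi$ chooses $t\in\{0,\ldots,H-1\}$ uniformly and follows $\pi$ for $t$ steps. With probability $1/2$ it then takes one uniformly random action. Finally, it runs $\zeta$. Its record includes $t$, the coin flip, and the whole trajectory.

Start with any policy $\pi_1$. In round $i$, estimate the law of the experiment for $\pi_i$ to $L_1$ error $\eta$. Retain the systems of dimension at most $n$ that are within $\eta$ of all estimates so far. If two retained systems differ by more than $\varepsilon$ on the first $H-1$ steps of some policy, use that policy next. Otherwise, output any retained system.

Each estimate takes $O(\eta^{-2}\log H)$ experiments, with failure probability $1/H$. To see this, we use two standard results.

1. Sets defined by the sign of a degree-$D$ polynomial in $k$ real parameters have VC dimension $O(k\log(D+1))$ [12].
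2. Suppose that the sets $\{P>P'\}$, for $P,P'$ in a class containing the true law, have VC dimension $V$. Then minimum-distance estimation achieves $L_1$ error $\eta$ with probability $1-\beta$ from $O((V+\log(1/\beta))/\eta^2)$ samples [13].

Our string probabilities are polynomials of degree $O(H)$ in a fixed number of parameters, so $V=O(\log H)$. From here on we assume that the estimates succeed, so the true system is always retained.

### 5.2 Counting the Rounds

Let $f$ be the true system and $g$ another candidate. Write $x_h^g=M_h^gm_1^g$, and define

$$\Phi_gx=\big(\zeta(w)\,m_\infty^{g\,\mathsf T}M_w^gx\big)_w .$$

Theorem 2 gives $\|x\|_g\le\Lambda\|\Phi_gx\|_1$. By Auerbach's lemma, there is a projection of norm at most $n$ onto the range of $\Phi_g$. So, $\Phi_g$ has a left inverse $\Psi_g$ of norm at most $n\Lambda$.

Put $S=\Psi_g\Phi_f$ and

$$D_h=Sx_h^f-x_h^g=\Psi_g(\Phi_fx_h^f-\Phi_gx_h^g).$$

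We measure the disagreement between the systems by a seminorm on the true state space:

$$\rho_g(x)=\big|(m_\infty^{g\,\mathsf T}S-m_\infty^{f\,\mathsf T})x\big|+\sum_{a,o}\big\|(SM^f_{ao}-M^g_{ao}S)x\big\|_g .$$

It is at most $C\Lambda$ on predictive states. Its terms satisfy

$$\begin{aligned}(SM^f_{ao}-M^g_{ao}S)x_h^f&=D_{hao}-M^g_{ao}D_h,\\ (m_\infty^{g\,\mathsf T}S-m_\infty^{f\,\mathsf T})x_h^f&=m_\infty^{g\,\mathsf T}D_h+P_g(h)-P_f(h).\end{aligned}\tag{9}$$

Let $\mathbb E_\pi$ average over the true predictive state at a uniform time $t<H$ under $\pi$. Let $\Delta_\pi$ be the $L_1$ distance between the two laws of the experiment for $\pi$. The entries of $\Phi_gx_h^g$ sum to $P_g(h)$, and $\sum_o\|M^g_{ao}x\|_g\le\|x\|_g/\gamma$. Summing (9) over histories, and separately taking the $t=0$ part of the experiment, therefore gives

$$\mathbb E_\pi\rho_g\le C\Lambda\Delta_\pi,\qquad \|D_\emptyset\|_g\le C\Lambda H\Delta_\pi .\tag{10}$$

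Conversely, iterate the first identity in (9), using $\gamma^{-H}\le4$, and then apply the second. The $L_1$ distance on the first $H-1$ steps of $\pi$ is at most

$$C\big(\|D_\emptyset\|_g+H\,\mathbb E_\pi\rho_g\big).\tag{11}$$

Suppose that round $i\ge2$ occurs. Some previously retained $g$ differs from $f$ by more than $\varepsilon/2$ under $\pi_i$, but has $\Delta_{\pi_j}\le2\eta$ for $j<i$. Put $\alpha=C\Lambda\eta$. For small enough $c_0$, Equations 10 and 11 imply

$$\mathbb E_{\pi_j}\rho_g\le\alpha\quad(j<i),\qquad \mathbb E_{\pi_i}\rho_g\ge2n^2\alpha .$$

Auerbach's lemma supplies at most $n$ linear functionals with $|\lambda_k|\le\rho_g\le\sum_k|\lambda_k|$. One of them, $\lambda$, has $\mathbb E_{\pi_i}|\lambda|\ge2n\alpha$.

Let $\mathcal C_i$ be the set of linear functionals $\lambda'$ that are bounded by $C\Lambda$ on predictive states and satisfy $\mathbb E_{\pi_j}|\lambda'|\le\alpha$ for $j\le i$. This is a symmetric convex body, and $\lambda\in\mathcal C_{i-1}$.

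For $\bar x=\mathbb E_{\pi_i}[\operatorname{sign}(\lambda(x))\,x]$, we have $\lambda(\bar x)\ge2n\alpha$, while $\mathcal C_i$ lies in the slab $|\lambda'(\bar x)|\le\alpha$. By Brunn's theorem, the central section of $\mathcal C_{i-1}$ is its largest section parallel to the slab. Comparing with the double cone over that section, with apexes $\pm\lambda$, gives

$$\operatorname{vol}\mathcal C_i\le\tfrac12\operatorname{vol}\mathcal C_{i-1}.$$

But every $\mathcal C_i$ contains $c\eta\,\mathcal C_0$. So, there are only $O(\log H)$ rounds, and the total failure probability is $o(1)$.

Each experiment takes $O(H)$ steps, for a total of $O(\Lambda^2H^3\log^2H)$. Since $\delta$ was arbitrary, we have proved Theorem 1(b). ∎

The same argument shows that the coefficient $2/3$ in Theorem 2 is optimal. For the action and observation sets of Theorem 1(a), every universal probe of length at most $H$ must have $\Lambda\ge H^{2n/3-6-o(1)}$.

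## 6 Conclusion

In this paper, we measured how much a small linear dimension can do for value estimation by itself. With fixed, sufficiently large action and observation sets, the worst-case cost is $H^{4n/3\pm O(1)}$ steps, with an absolute constant in the exponent. The lower bound applies to PSTD with any features fixed in advance, and to every method that selects features or experiments from data.

The exponent has a structural explanation. A slow transfer between two single coordinates can be exposed without knowing the system. A two-dimensional block can conceal both the transfer into it and the transfer out of it. Alternating blocks of sizes one and two thus conceals two transfers for every three dimensions, and no arrangement does better.

We leave open the additive constant in the exponent, the exponent for binary actions and observations, and the existence of an efficient learner that attains the upper bound.

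# Appendix

## A Leakage from a Subspace

We prove Lemma 3. Define $(\mathcal S\nu)(x)=\max_a\sum_o\nu(N_{ao}x)$. This operation is monotone and subadditive, and $\mathcal S\|\cdot\|\le\|\cdot\|$. We first show that some $t_0\le CH$ satisfies

$$\mathcal S^{t_0}\|\cdot\|\le\tfrac12\|\cdot\|.\tag{12}$$

Let $\mu(x)$ be the infimum of $\sum_i|c_i|$ over representations $x=\sum_ic_ib_i$ in terms of predictive states. This is a norm, and $\mathcal S\mu\le\gamma\mu$. Use the basis (3) for this $\mu$. For $x\in K_{j-1}$,

$$(\mathcal S^t\phi_j)(x)\le C\gamma^t\mu(x)/\sigma_j\le C\gamma^t\|x\|.$$

Split a general $x$ into a nearest point of $K_{j-1}$, which has norm at most $2\|x\|$, and a remainder. This gives

$$\mathcal S^t\phi_j\le\phi_{j-1}+C\gamma^t\|\cdot\|.$$

Since $\phi_d=\|\cdot\|$ and $\phi_0=0$, iteration yields $\mathcal S^{dt}\|\cdot\|\le Cd\gamma^t\|\cdot\|$, proving (12).

Now let $\beta$ be the supremum of $(\tau\phi)(x)$ over unit $x\in K$ and probes of length at most $T$. The same splitting gives

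$$\tau\phi\le\phi+2\beta\|\cdot\|,\qquad \nu_0\le\phi+\tfrac14\|\cdot\|.$$

Truncate an arbitrary probe at time $t_0$, and apply the first inequality to successive stretches of length $T$. For a unit vector $x\in K$, Equation 12 then implies

$$1=\|x\|\le\tfrac12+\tfrac14+2\beta\lceil t_0/T\rceil .$$

Thus $\beta\ge cT/H$. ∎

## B Probing a Triangular System

We prove Lemma 4. Write $\ell$ for the supremum in its statement. If $c\ne0$, normalize $\max|c_{ao}|=1$, so that $1\le\ell\le|O|T$. Products satisfy

$$c_{ww'}=v_{w'}c_w+c_{w'}u_w.\tag{13}$$

Define

$$\theta_a=1-\sum_o\sqrt{|u_{ao}v_{ao}|}\in[1/T,1],\qquad B=\ln(10H).$$

Let $k_a$ be the smallest power of two that is at least $(2B+2)/\theta_a$.

A *move* is a deterministic probe that uses each action $a$ at most $k_a$ times, with each leaf labeled *stop* or *return*. We exclude the move that returns without acting. The cost of a move, and its gain from a number $z$, are

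$$\Gamma=1-\sum_{\rm return}|u_w|\ \ge\ \frac1T,\qquad G(z)=\sum_{\rm stop}|v_wz+c_w|.$$

### B.1 A Good Move Always Exists

Fix $z$, and let $\beta$ be the largest ratio $G(z)/\Gamma$. We claim that

$$\ell\le10\beta.\tag{14}$$

Stopping immediately shows that $|z|\le\beta$. Put $d_w=c_w+z(v_w-u_w)$. These numbers also satisfy (13), and every move has

$$\sum_{\rm stop}|d_w|\le G(z)+|z|\Gamma\le2\beta\Gamma.\tag{15}$$

Take any deterministic probe. Cut each trajectory into blocks $w_1,w_2,\ldots$, ending a block when its sum of $\theta_a$ first reaches $B$, or when the probe ends. Later blocks are empty. Because $(1-\theta_a)e^{\theta_a}\le1$, the blocks following a given prefix whose sums reach $B$ satisfy

$$\sum_w\min(|u_w|,|v_w|)\le\sum_w\sqrt{|u_wv_w|}\le e^{-B}.\tag{16}$$

Expand $d_w$ over the blocks by (13). The total $|v|$-weight of any continuation is at most $1$, so

$$\sum_w|d_w|\le\sum_{i\ge1}\ \sum_{w_1,\ldots,w_{i+1}}|u_{w_1\cdots w_{i-1}}|\,|d_{w_i}|\,|v_{w_{i+1}}|.\tag{17}$$

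Given the first $i-1$ blocks, label a pair $(w_i,w_{i+1})$ return if the probe continues afterward and $|v_{w_{i+1}}|\le|u_{w_{i+1}}|$. Label it stop otherwise. This defines a two-block move, and also a one-block move after each $w_i$ at which the probe continues.

Let $U_i$ be the total $|u|$-weight of the prefixes of $i$ blocks after which the probe continues. By (16), return pairs contribute at most $e^{-B}(\ell+2\beta)U_{i-1}$ to term $i$ of (17). For stop pairs, use

$$|d_{w_i}v_{w_{i+1}}|\le|d_{w_iw_{i+1}}|+|u_{w_i}d_{w_{i+1}}|.$$

Applying (15) to the two kinds of moves, and (16) to their costs, bounds this contribution by

$$2\beta\big[(U_{i-1}-U_{i+1})+(U_i-U_{i+1})+2e^{-B}U_i\big].$$

Now $U_i\le(1-1/T)^i$, so $e^{-B}\sum_iU_i\le1/10$. Summing gives $\sum_w|d_w|\le6.6\beta+0.1\ell$. Since $\sum_w|c_w|\le\sum_w|d_w|+2\beta$, taking the supremum over probes proves (14).

### B.2 A Short List of Moves Suffices

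Extend $(|u_{ao}|)_o$ and $(|v_{ao}|)_o$ to probability vectors $q_a$ and $q'_a$ by adding an outcome $\dagger$. A *reference* consists of guesses for the $k_a$ and for the signs of $u$ and $v$, together with positive probability vectors $\hat q_a,\hat q'_a$. It is *accurate* if the guesses are right and

$$\frac1{16}\le\frac{q_{ao}}{\hat q_{ao}}\le16,\qquad \sum_o\big(\sqrt{q_{ao}}-\sqrt{\hat q_{ao}}\big)^2\le\frac C{k_a},\tag{18}$$

with the same bounds for $q'$. Sums here include $\dagger$. We construct a list of moves from the reference alone, and analyze it when the reference is accurate.

**Costs.** The cost $\Gamma$ is the probability that a move does not return, when outcomes are drawn from $q$ and $\dagger$ aborts the move. Let $\hat\Gamma$ be the corresponding probability under $\hat q$.

Fix an integer $r>3+2/\delta$. By (18) and Taylor's theorem, the $r$th moment of the one-step likelihood ratio is at most $1+C/k_a$, in either direction. Over a whole move, it is therefore bounded. Hölder's inequality gives $\Gamma\le C\hat\Gamma^{1-1/r}$ and $\hat\Gamma\le C\Gamma^{1-1/r}$. As $\Gamma\ge1/H$, the two costs agree within a factor

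$$\kappa=CH^{1/(r-1)}.$$

**Gains.** For signs $\xi(w)$ on the stop leaves, consider

$$\sum_{\rm stop}\xi(w)(v_wz+c_w).\tag{19}$$

Its maximum over $\xi$ is $G(z)$. It is polynomial in $(q,q')$ and linear in $(c,z)$.

Replace $q$ by $\hat q+s(q-\hat q)$, and likewise $q'$, for complex $|s|\le2$. For real $y$, we have $|1+sy|\le1+y\operatorname{Re}s+2y^2$. Apply this with $y=q_{ao}/\hat q_{ao}-1$ and average under $\hat q_a$. The linear term cancels, so (18) bounds the absolute row sums by $1+C/k_a$.

For $|z|\le\ell$, expression (19) is thus at most $C(|z|+\sum_ak_a)=O(H\log H)$ in magnitude throughout this disc. By Cauchy's estimate, its Taylor polynomial of degree $\lceil5\log_2H\rceil$ has error at most $H^{-3}$ at $s=1$.

This polynomial is a linear combination of $R=(\log H)^{O(1)}$ monomials in $q-\hat q$, $q'-\hat q'$, $c$, and $z$. Its coefficient vector depends only on the reference, the move, and $\xi$. Divide each such vector by $\hat\Gamma$, and choose among them a basis of maximum volume for their span. By Cramer's rule, every other vector is a combination of this basis with coefficients in $[-1,1]$. Such a basis is called a barycentric spanner [14].

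Our list consists of the corresponding moves and the immediate stop. For $|z|\le\ell$, Equation 14 gives

$$\frac{\ell}{10\kappa}\le\sum_i\frac{G_i(z)}{\hat\Gamma_i}+(R+1)\kappa H^{-2}.$$

For $|z|>\ell$, the immediate stop has gain greater than $\ell$ and cost $1$. So, for large $H$,

$$\sum_i\frac{G_i(z)}{\hat\Gamma_i}\ge\frac{\ell}{20\kappa}\qquad\text{for every }z.\tag{20}$$

### B.3 Repeating the Moves

Choose move $i$ with probability $1/(Z\hat\Gamma_i)$, where $Z$ normalizes. Repeat after each return, but begin no new move once $T$ steps have passed.

At a history $w$, apply (13) and (20) with $z=c_w/u_w$. The next move collects weight at least $|u_w|\ell/(20\kappa Z)$ in $|c|$ at its stop leaves. It loses at most $|u_w|(R+1)\kappa/Z$ of the returning $|u|$-weight.

At most a fraction $(1-1/T)^T\le1/2$ of the initial $|u|$-weight can return after $T$ steps. Summing over moves, the procedure therefore collects at least

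$$\frac{\ell}{40\kappa^2(R+1)}\tag{21}$$

per unit of initial $|u|$-weight, whatever history precedes it.

### B.4 Finding a Reference

The probe obtains its reference during the same run. It first guesses the signs and the powers of two $k_a=O(T\log H)$ uniformly. It then performs each action

$$n_a=\Big\lfloor\frac{k_a}{32|A|(B+1)}\Big\rfloor$$

times and records the outcome frequencies $f_{ao}$, taking them to be zero if $n_a=0$.

Suppose that the guesses are right. The definition of $\theta_a$ implies

$$q_{a\dagger}\le2\theta_a,\qquad \sum_o\big(\sqrt{q_{ao}}-\sqrt{q'_{ao}}\big)^2\le2\theta_a\le CB/k_a.$$

When outcomes are drawn from $q$, the probability of seeing $\dagger$ in this initial stage is at most $1/4$. Also, $\mathbb E(\sqrt{f_{ao}}-\sqrt{q_{ao}})^2\le1/n_a$ when $n_a>0$. By Markov's inequality, initial histories of total $|u|$-weight at least $1/2$ therefore have every $\sqrt{f_{ao}}$ within $C\sqrt{B/k_a}$ of both $\sqrt{q_{ao}}$ and $\sqrt{q'_{ao}}$. When $n_a=0$, this last bound is automatic.

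The probe now guesses each coordinate of $q$ and $q'$ uniformly from the positive numbers in

$$\Big\{\big(\sqrt{f_{ao}}+i/\sqrt{k_a}\big)^2:|i|\le C\sqrt B\Big\}\ \cup\ \big\{2^{-i}:0\le i\le2\log_2H+1\big\},$$

where $i$ is an integer, and normalizes the resulting vectors.

For each true coordinate, some choice is within a factor of $4$ and has square root within $1/\sqrt{k_a}$. The first set supplies it when the coordinate is at least $1/k_a$, and the second set supplies it otherwise. After normalization, these choices satisfy (18).

So, on initial histories of total $|u|$-weight at least $1/2$, the probe obtains an accurate reference with probability at least $(\log H)^{-O(1)}$. It then runs the procedure of Section B.3. Its total length is $O(T\log H)$, and (21) gives

$$\sum_w\tau_T(w)|c_w|\ge\frac{\ell}{H^{2/(r-1)}(\log H)^{O(1)}}\ge H^{-\delta}\ell$$

for large $H$. This proves Lemma 4. ∎
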